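\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}

\begin{document}

\title{Compressed Gradient Descent Needs Square-Summable Steps:\\ A Noise Geometry Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient schemes with random errors are known to approach the Karush--Kuhn--Tucker (KKT) set almost surely in two situations: the step sizes are square summable, or the KKT values have empty interior. We determine what happens without the second hypothesis. For stochastic rounding of any precision, we construct a quadratic objective and a compact convex set in $\R^{18}$ on which projected descent with compressed exact gradients converges to the KKT set if and only if its decreasing steps are square summable. When they are not, it fails with probability one from every initial point. The same holds without constraints, in dimension at least $17$, for any independent identically distributed noise whose covariance is positive definite and not scalar, and a suitable objective with Lipschitz gradient. The cause is a ratchet: anisotropic noise carries the iterates up a fractal arc of critical points. For isotropic Gaussian errors without constraints, we prove that cube-summable steps already suffice. Thus, in these dimensions, gradient descent with nondegenerate Gaussian noise and steps $1/\sqrt{k}$ converges on all dissipative objectives with Lipschitz gradient exactly when the noise is isotropic.
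\end{abstract}

\begin{IEEEkeywords}
Gradient compression, constrained optimization, stochastic approximation, Robbins--Monro condition, Sard's theorem.
\end{IEEEkeywords}

\section{Introduction}

When communication or storage is limited, a smooth function $f$ is often minimized over a convex set $\mathcal C\subset\R^m$ by the scheme
\begin{equation}\label{eq:scheme}
x_{k+1}=P_{\mathcal C}\bigl[x_k-h_k\,\vartheta(\nabla f(x_k))\bigr].
\end{equation}
Here $P_{\mathcal C}$ is the Euclidean projection and $\vartheta$ is a random unbiased compressor. Additive gradient noise is the special case $\vartheta(g)=g+\xi$. For nonconvex $f$, the first question about \eqref{eq:scheme} is whether almost every run approaches the KKT set $\mathcal L$.

Two methods give a positive answer. The first is a supermartingale argument \cite{BT,DD,LM}. It needs the Robbins--Monro condition $\sum h_k^2<\infty$ \cite{RM}. The second compares the iterates with a continuous-time dynamical system \cite{Benaim,BHS,BJ}. For light-tailed noise it allows much slower decay of the steps \cite{Benaim,MHKC}, but it needs the \emph{Sard condition} that $f(\mathcal L)$ has empty interior. Xia, Du, Jiang, Poor and Ren \cite{Xia} developed the second method for projected schemes with compressed gradients. Their theorem on distributed compressed descent assumes both conditions.

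The case in which neither condition is assumed contains the steps of order $1/\sqrt k$ suggested by nonconvex complexity bounds \cite{GL}. Without constraints, the Sard condition holds when $f$ has $m$ continuous derivatives, but it can fail with fewer \cite{Whitney}. With constraints, the boundary of $\mathcal C$ can make it fail however smooth $f$ is; compare \cite{Ferry}.

A failure of the Sard condition is not yet a failure of the algorithm. A gradient flow can have chain recurrent points that are not critical \cite{Hurley}, so errors with suitably chosen directions can cause cycling. The deterministic subgradient method can also behave pathologically on nonsmooth functions \cite{RZ}. Under a mere variance bound, time-dependent errors of size $1/h_k$ and probability $h_k^2$ prevent convergence for a trivial reason. None of this concerns bounded, centered errors with a fixed law. To prevent convergence, such errors must raise the objective by a fixed amount infinitely often, against the gradient and in ever smaller steps. To our knowledge, it was not known whether they can.

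This article shows that they can, and identifies the property of the noise that is responsible. The step sizes are nonincreasing, tend to zero and have an infinite sum. The contributions are the following.
\begin{itemize}
\item For every positive definite, nonscalar covariance in dimension $m\ge17$, we construct one objective $F$ with Lipschitz gradient on which stochastic gradient descent (SGD) satisfies $\nabla F(x_k)\to0$ if and only if $\sum h_k^2<\infty$ (Theorem~\ref{thm:sgd}). The covariance may be arbitrarily close to the identity. The objective does not depend on the steps or on the initial point.
\item For a class of compressors that includes the stochastic rounding used in \cite{Xia}, we obtain the same equivalence for \eqref{eq:scheme} with a \emph{quadratic} objective on a compact convex set (Theorem~\ref{thm:quad}). The Sard condition can be deleted from the distributed convergence theorem of \cite{Xia}, but square summability then cannot be relaxed at all.
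\item For unconstrained problems and isotropic Gaussian errors, we prove convergence under $\sum h_k^3<\infty$ with no Sard condition (Theorem~\ref{thm:iso}). For Gaussian noise and steps $k^{-\theta}$ with $1/3<\theta\le1/2$, isotropy is therefore necessary and sufficient (Corollary~\ref{cor:dich}).
\end{itemize}

Several ingredients come from earlier work. Anisotropic noise makes a particle circulate in a quadratic well. This is the Brownian gyrator of \cite{FR}, and circulation of constant-step SGD is discussed in \cite{CS}. Noise-induced drift along a smooth manifold of minimizers is studied in \cite{Katz,LWA}. Our fractal curve is of Assouad's type \cite{Assouad}, and the coordinates around it are related to embeddings of Grushin spaces \cite{Wu}. The new step is to turn the circulation into a one-way drift along a Whitney arc, of size $h_k^2$ per iteration at all scales.

Section~\ref{sec:basic} gives notation and an escape criterion. Section~\ref{sec:construction} constructs the objective. Section~\ref{sec:appl} proves the results on optimization schemes, and Section~\ref{sec:concl} concludes.

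\section{Basic Concepts and Notation}\label{sec:basic}

A \emph{step sequence} is a deterministic, positive, nonincreasing sequence with $h_k\to0$ and $\sum h_k=\infty$. Conditional expectation given the past at time $k$ is $\E_k$. The letters $c,C$ denote positive constants that may change from line to line. The KKT set consists of the $x\in\mathcal C$ at which $-\nabla f(x)$ lies in the normal cone of $\mathcal C$. We write
\[
\crit F=\{\nabla F=0\},\qquad \Delta_\Sigma\varphi=\tr(\Sigma\nabla^2\varphi).
\]
Hessians of functions with Lipschitz gradient are understood almost everywhere. We fix a smooth nonincreasing cutoff $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

A function $F:\R^m\to\R$ is \emph{admissible} if $\nabla F$ is Lipschitz and $\langle\nabla F(x),x\rangle\ge c|x|^2-C$. Then $F\ge c|x|^2-C$, and $|\nabla F|$ is bounded away from zero outside any neighborhood of $\crit F$. A symmetric matrix is \emph{anisotropic} if it is positive definite and not a multiple of the identity.

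\begin{definition}\label{def:rep}
The set $\crit F$ is \emph{$\Sigma$-repelling} if there are an open set $O\supset\crit F$, a number $\gamma>0$, and bounded functions $W_j$ $(j\ge j_0)$ and $W_\infty$ on $\R^m$ with the following properties. The gradients $\nabla W_j$ are uniformly Lipschitz, $\|W_j-W_\infty\|_\infty\le C2^{-\gamma j}$, and
\begin{equation}\label{eq:rep}
T\Delta_\Sigma W_j-\langle\nabla F,\nabla W_j\rangle\ge c\bigl(T+|\nabla F|^2+|\nabla W_j|^2\bigr)
\end{equation}
almost everywhere in $O$, for all $j\ge j_0$ and $T\in[4^{-j-1},4^{-j}]$.
\end{definition}

The next lemma passes from this continuous-time inequality to iterations.

\begin{lemma}\label{lem:escape}
Let $F$ be admissible and let $\crit F$ be $\Sigma$-repelling. There are a bounded open set $O_0\supset\crit F$ and $\kappa_0>0$ such that the following holds. Let $(h_k)$ be a step sequence with $\sum h_k^2=\infty$, let $\nu>0$, and let $\tau\ge n$ be a stopping time. Suppose that an adapted process satisfies, on $\{n\le k<\tau\}$,
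\[
x_k\in O_0,\qquad x_{k+1}=x_k-h_k\bigl(B_k\nabla F(x_k)+\xi_k\bigr)+O(h_k^2),
\]
where the implied constant is deterministic, the matrix $B_k$ is known at time $k$, and
\[
\|B_k-I\|\le\kappa_0,\qquad \E_k\xi_k=0,\qquad \|\E_k\xi_k\xi_k^\top-\nu^2\Sigma\|\le\kappa_0\nu^2 .
\]
Suppose also that $\E_k[|\xi_k|^2;\,|\xi_k|>a]\to0$ uniformly as $a\to\infty$. Then $\tau<\infty$ almost surely.
\end{lemma}

\begin{proof}
Choose $O_0$ with compact closure in $O$. Let $\widetilde W_j$ be the mollification of $W_j$ at radius $\eta2^{-j}$. On a ball of this radius, $\nabla F$ and $\nabla W_j$ vary by $O(\eta\sqrt T)$. For a small fixed $\eta$ and large $j$, averaging \eqref{eq:rep} therefore shows that $\widetilde W_j$ satisfies \eqref{eq:rep} everywhere in $O_0$, with $c/2$ in place of $c$. Its second derivatives are uniformly bounded, and its third derivatives are $O(2^j)$.

Write $h=h_k$ and $T=\nu^2h/2$. Choose $j=j(k)$ with $4^{-j-1}<T\le4^{-j}$, and put $W=\widetilde W_j$. For the increment $D=x_{k+1}-x_k$, the second-order Taylor remainder of $W$ is $O(|D|^2\min\{1,|D|/\sqrt h\})$. Its conditional mean is $o(h^2)$ by uniform integrability. Hence, on $\{n\le k<\tau\}$,
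\begin{align*}
h^{-1}\bigl(\E_kW(x_{k+1})-W(x_k)\bigr)\ge{}&T\Delta_\Sigma W-\langle\nabla F,\nabla W\rangle-C\kappa_0\bigl(T+|\nabla F||\nabla W|\bigr)\\
&-O(h)\bigl(|\nabla W|+|\nabla F|^2\bigr)-o(h).
\end{align*}
Here $C$ does not depend on $\nu$ or on the process. For small $\kappa_0$, the right side is at least $c'h$ for all $k\ge n_1$, where $c'>0$ and $n_1\ge n$ are deterministic. Since $j(k)$ is nondecreasing, summation gives
\[
c'\,\E\sum_{n_1\le k<\tau}h_k^2\le2\sup_j\|\widetilde W_j\|_\infty+\sum_j\|\widetilde W_{j+1}-\widetilde W_j\|_\infty<\infty .
\]
As $\sum h_k^2=\infty$, the event $\tau=\infty$ is null.
\end{proof}

\section{From a Whitney Arc to a Ratchet}\label{sec:construction}

Fix $m\ge17$ and an anisotropic $m\times m$ matrix $\Sigma$. We construct an admissible function whose entire critical set, including its global minimizer, is $\Sigma$-repelling.

We first choose orthonormal coordinates. Let $\lambda_+>\lambda_->0$ be the extreme eigenvalues of $\Sigma$, and let $Y$ be the plane spanned by corresponding unit eigenvectors $e_+,e_-$. Use coordinates $y=(y_1,y_2)$ in the basis $\cos\phi\,e_--\sin\phi\,e_+$, $\sin\phi\,e_-+\cos\phi\,e_+$. For small $\phi>0$, the restriction $\Sigma_Y$ satisfies
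\begin{equation}\label{eq:sigma}
\Sigma_{12}<0,\qquad \Sigma_{11}+2\Sigma_{22}>2\lambda_+ .
\end{equation}
Take $15$ orthonormal eigenvectors in $Y^\perp$, ordered by eigenvalue, and let $\sigma^2$ be the eighth eigenvalue. For $i\le7$, the span of the $i$th and $(16-i)$th contains a unit vector $e$ with $e^\top\Sigma e=\sigma^2$. These seven vectors and the eighth eigenvector span a space that we identify with $\CC^4$. The quadratic form of $\Sigma$ on $\CC^4\oplus Y$ is
\begin{equation}\label{eq:block}
\sigma^2I\oplus\Sigma_Y,\qquad \sigma^2\le\lambda_+ .
\end{equation}
Write $x=(u,z,y)\in\CC^3\times\R^{m-8}\times\R^2$. The $z$-space contains $\CC^4$ and a unit vector $e_*$ orthogonal to it.

\subsection{Coordinates Around a Whitney Arc}

Write a point $u^\circ\in\CC^3$ with $u_1^\circ\ne0$ as
\[
u^\circ=\bigl((1+w_1)e^{\ii t},\,w_2+\ii w_3,\,w_4+\ii w_5\bigr),\qquad t\in\R/2\pi\mathbb Z,\quad w_1>-1 .
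\]
Put $v=(w,z,y)$ and $\rho=|v|$, so that $\{\rho=0\}$ is a circle. We deform this circle so that, at distance $\rho$ from it, a change of $\rho^2$ in $t$ has length comparable to $\rho$.

\begin{lemma}\label{lem:chart}
There is a homeomorphism $H$ of $\R^m$ that preserves $z$ and $y$ and has the following properties.
\begin{enumerate}
\item It is a smooth diffeomorphism off $\{\rho=0\}$, and it is the identity outside $\{|w|<1/4,\ |(z,y)|<1\}$.
\item For $0<\rho_0=|v_0|\le1/2$, consider the map
\[
(t',v')\mapsto\rho_0^{-1}H(t_0+\rho_0^2t',\,v_0+\rho_0v'),\qquad |t'|,|v'|\le1/4 .
\]
Its derivatives of each positive order, and the inverse of its Jacobian, are bounded uniformly in $(t_0,v_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Curves.} Let $\mu=20$, $a_n=\mu^{-2\lceil n/2\rceil}$, $\omega_n=\mu^n/a_n$ and $r_j=\mu^{-2j}$. With $\mathbf e_0,\mathbf e_1,\mathbf e_2$ the standard basis of $\CC^3$, consider the series
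\[
\sum_{n\ge0}a_ne^{\ii\omega_nt}\,\mathbf e_{n\bmod3}.
\]
Let $\Gamma_j$ be the sum over $n\le2j$. Let $\gamma$ be the sum over $n\le I$ plus a multiple, between $0$ and $1$, of term $I+1$. If $t,t'$ are at circular distance $\Delta$, we claim that
\begin{equation}\label{eq:sep}
|\gamma(t)-\gamma(t')|\ge\min\{\mu^I\Delta/2,\ a_I/\mu\}.
\end{equation}
Let $n\le I$ be maximal with $\omega_n\Delta\le\pi$. Term $n$ changes by at least $(2/\pi)\mu^n\Delta$. Earlier terms in the same coordinate change by at most $2\mu^{n-3}\Delta$. Later terms in that coordinate occur only if $n<I$. In that case $\mu^n\Delta>\pi a_{n+1}/\mu$, and they change by at most $4a_{n+3}=4a_{n+1}/\mu^2$. Thus $|\gamma(t)-\gamma(t')|\ge\mu^n\Delta/2$, which gives \eqref{eq:sep}. The same argument shows that the full series $\Gamma_\infty$ is injective.

The reach of a closed curve is the infimum of $|p'-p|^2/(2d')$ over pairs of its points, where $d'$ is the distance from $p'$ to the tangent line at $p$ \cite[Theorem 4.18]{Federer}. Normal discs of smaller radius form an embedded tube. Since $|\Gamma_j''|\le2r_j^{-3}$, \eqref{eq:sep} shows that $\Gamma_j$ has reach at least $4d_j$, where $d_j=r_j/(8\mu)$. Likewise, the curves $\gamma$ with $I\in\{2j,2j+1\}$ have reach at least $cr_j$. Let $\mathcal T_j$ be the open $d_j$-neighborhood of $\Gamma_j$.

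\emph{Frames.} Define $\gamma(t,s)$ for $s>0$ as follows. It equals $\Gamma_0$ for $s\ge1$, and $\Gamma_j$ for $s$ near $r_j$. As $s$ decreases from $r_j$ to $r_{j+1}$, terms $2j+1$ and $2j+2$ are switched on, one after the other, by fixed smooth functions of $s/r_j$. For $s\le1$,
\[
|\partial_t\gamma|\ge c/s,\qquad |\partial_t^a\partial_s^b\gamma|\le C_{ab}\,s^{1-2a-b}\quad(a+b\ge1).
\]
Let $\mathbf t$ be the unit tangent. Start from the normal frame $e(t,1)$ of $\Gamma_0$ that defines $w$, and solve
\[
\partial_se=(\mathbf t_s\mathbf t^\top-\mathbf t\,\mathbf t_s^\top)\,e .
\]
The propagator is orthogonal and transports $\mathbf t$, so $e(t,s)$ is an orthonormal normal frame. Differentiating $a\ge1$ times in $t$ gives, by induction, the same equation with a source $O(s^{-1-2a})$. Hence $|\partial_t^a\partial_s^be|\le C_{ab}s^{-2a-b}$.

\emph{Isotopy.} For $s\in[r_{j+1},r_j]$ and $|w|\le2d_{j+1}$, put
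\[
\iota_s(t,w)=\gamma(t,s)+\lambda(s/r_j)\,e(t,s)w .
\]
The fixed smooth function $\lambda$ takes values in $(0,1]$ and equals $1$ near both endpoints. It is small whenever $\gamma(\cdot,s)$ is neither $\Gamma_j$ nor $\Gamma_{j+1}$. We can thus keep the tube radius below half the reach, so $\iota_s$ is an embedding. Its image lies in $\mathcal T_j$, because $2r_{j+1}+2d_{j+1}<d_j$.

Extend the velocity field $\chi(|w|/d_{j+1})\,\partial_s\iota_s$ from this image to $\CC^3$ by zero. The field vanishes for $s$ near each $r_j$. Its derivatives of order $l\ge0$ in space and $s$ are $O(r_j^{-l})$. Let $H_s$ be its flow from time $1$ down to time $s$, and let $H_s$ be the identity for $s\ge1$. By induction,
\begin{equation}\label{eq:exact}
H_{r_j}(t,w)=\Gamma_j(t)+e(t,r_j)w\qquad\text{for }|w|\le d_j .
\end{equation}
Points outside $\mathcal T_j$ do not move when $s\le r_j$. So $H_0=\lim_{s\to0}H_s$ is a diffeomorphism from the complement of $\Gamma_0$ onto the complement of $\bigcap_j\mathcal T_j=\Gamma_\infty$. It also maps $\Gamma_0$ bijectively onto $\Gamma_\infty$.

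Set $H(u^\circ,z,y)=(H_s(u^\circ),z,y)$ with $s=|(z,y)|$. At a point with small $\rho>0$, let $j$ be maximal with $|w|<d_j$ and $s\le r_j$. Then $\rho\asymp r_j$. Near this point, $H_s$ is the map \eqref{eq:exact} followed by the flow over a subinterval of $[r_{j+2},r_j]$. Rescale $t$ by $r_j^2$, and $s$ and all lengths by $r_j$. Both maps then have uniformly bounded derivatives and inverse Jacobians. This proves 2). It also shows that $H$ is within $C\rho$ of $(\Gamma_\infty(t),0,0)$. So $H$ is a continuous bijection equal to the identity outside a compact set, hence a homeomorphism.
\end{proof}

Let $\kappa>0$ be a small parameter. From now on, $x=(u,z,y)$ is obtained from $H(u^\circ,z,y)$ by multiplying its first block by $\kappa$. In this way $u^\circ,t,w,\rho$ become functions of $x$. Let $\Gamma=\{\rho=0\}$. For fixed $\kappa$, Lemma~\ref{lem:chart} has three consequences near $\Gamma$.
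\begin{itemize}
\item The point $x$ is a Lipschitz function of $v$ at fixed $t$. Off $\Gamma$, the functions $t$ and $|w|^2$ have gradients $O(\rho)$ and bounded Hessians.
\item The image of each box in 2) contains a ball of radius $c\rho_0$ about the image of its center. Since $H$ is injective, no other parameters map into this ball.
\item A continuous function that is smooth off $\Gamma$, with bounded Hessian, has Lipschitz gradient. Indeed, $\Gamma$ is a $\frac12$-H\"older curve and has Hausdorff dimension at most $2$. Almost every segment therefore avoids it, and the Taylor bounds extend by continuity.
\end{itemize}
In particular, $\nabla t=0$ on $\Gamma$, although $t$ parametrizes $\Gamma$.

\subsection{A Manifold on Which the Noise Has a Drift}

Let $b(t)=\kappa b_0(t)$, where the fixed smooth periodic function $b_0\ge0$ is positive exactly on $(\pi/3,2\pi/3)$. For small $\varepsilon,\delta>0$, define
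\begin{gather*}
q=y_1^2+2y_2^2,\qquad \varrho=(|y|^2+b^2)^{1/2},\qquad G_0=q+b^2,\\
U_0=\tfrac12q+\varepsilon\delta^2\cos t,\qquad V_0=t-\tfrac13y_1y_2-\varepsilon q .
\end{gather*}
The function $V_0$ is defined locally, and its derivatives are defined globally.

Choose a smooth $\varphi\ge0$, supported in $(1/8,1/2)$, with $\sum_{j\in\mathbb Z}\varphi(2^jr)^2=1$ for $r>0$. Identify $y$ with $y_1+\ii y_2$, and put $S(\zeta)=(\zeta,\sqrt{1-|\zeta|^2})\in\CC^2$. Define
\[
Z(t,y)=G_0^{-1/2}\sum_{j\ge4}4^{-j}\varphi(2^j\varrho)\,e^{-\ii4^jt}\,S(2^jy)\in\CC^2\oplus\CC^2 ,
\]
where even terms go into the first summand and odd terms into the second. At most one term of each parity is nonzero at any point. We have
\[
|\partial_t^a\partial_y^\beta Z|\le C\varrho^{1-2a-|\beta|},\qquad Z=0\quad\text{for }\varrho\ge2^{-5},
\]
and we set $Z=0$ at $\varrho=0$. Consider the three-dimensional manifold
\[
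M=\{x:\ w=0,\ z=\delta Z(t,y)+b(t)e_*,\ 0<\varrho<2^{-6}\}.
\]
On $M$ we have $\rho\asymp\varrho$. Let $\Pi$ be the nearest-point projection onto $M$.

\begin{lemma}\label{lem:surface}
If $\varepsilon$, then $\delta$, and then $\kappa$ are small enough, then on $M$
\[
\Delta_\Sigma(V_0\circ\Pi)\ge c,\qquad \Delta_\Sigma(G_0\circ\Pi)\ge c,\qquad -\langle\nabla U_0,\nabla(V_0\circ\Pi)\rangle\ge c\varrho^2 .
\]
\end{lemma}

\begin{proof}
\emph{Reduction to a model.} Let $\Phi(t,y)$ parametrize $M$. Differentiate $\langle x-\Phi,\partial\Phi\rangle=0$ twice at a point of $M$. This shows that the three left sides are continuous functions of the first two derivatives of $\Phi,U_0,V_0,G_0$, as long as $D\Phi$ is injective.

At a point with $\varrho=\varrho_0$, rescale lengths by $\varrho_0$, and rescale $t,U_0,V_0,G_0$ by $\varrho_0^2$. The claims are unchanged, and all these derivatives become uniformly bounded. Deleting the $u$-component of $\Phi$ and freezing $b$ at its current value changes them by $O(\kappa)$. It therefore suffices to prove the claims for the local model
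\[
\Phi=(\delta Z,y)\in\CC^4\oplus Y,\qquad b\text{ constant}.
\]
The metric computed next shows that this model is a uniform immersion for fixed $\delta$. For it, only the block \eqref{eq:block} of $\Sigma$ matters.

\emph{The metric.} Let $A=y_1\,dy_2-y_2\,dy_1$. Since $|S|=1$ and $\operatorname{Im}(\bar S\cdot dS)=\operatorname{Im}(\bar\zeta\,d\zeta)$, we get
\[
|Z_t|^2=1/G_0,\qquad \langle Z_t,Z_y\,dy\rangle=-A/G_0 .
\]
The induced metric is thus
\begin{equation}\label{eq:metric}
\delta^2G_0^{-1}(dt-A)^2+g_Y .
\end{equation}
Here $g_Y$ is a quadratic form in $dy$, independent of $t$. In rescaled coordinates it equals $|dy|^2+O(\delta^2)$ in the $C^1$ norm.

Let $\psi=at+p(y)$, with $a$ constant and $p$ quadratic. Write $d\psi=a(dt-A)+\alpha$, where $\alpha=aA+dp$. We claim that, uniformly as $\delta\to0$,
\begin{equation}\label{eq:ito}
\Delta_\Sigma(\psi\circ\Pi)\longrightarrow\tr(\Sigma_Y\nabla^2p)-\sigma^2\,\frac{\alpha(\nabla q)}{2G_0}.
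\end{equation}
Split \eqref{eq:block} as $\sigma^2I+\bigl(0\oplus(\Sigma_Y-\sigma^2I)\bigr)$. Since $\psi\circ\Pi$ is constant along normals, its Euclidean Laplacian on the manifold is the Laplace--Beltrami operator applied to $\psi$. With $J=(\det g_Y/G_0)^{1/2}$, by \eqref{eq:metric} this is
\[
J^{-1}\operatorname{div}_y\bigl(Jg_Y^{-1}\alpha\bigr)\longrightarrow\Delta p-\frac{\alpha(\nabla q)}{2G_0}.
\]

For the second part we need the Hessian of $\psi\circ\Pi$ in the $y$-directions. Let $Z^0=Z(t_0,y_0)$. Because $\langle Z,Z_t\rangle=0$, the parameters $(t,y)$ of the projection of $(\delta Z^0,y_0+\zeta)$ solve
\[
\langle Z^0,Z_t(t,y)\rangle=0,\qquad y=y_0+\zeta+\delta^2Z_y^\top(Z^0-Z).
\]
After rescaling, this system is uniformly nondegenerate at $\delta=0$. Its solution therefore converges in $C^2$ to the solution for $\delta=0$. For that solution $y=y_0+\zeta$, and
\[
\sum_j4^{-j}\varphi(2^j\varrho_0)\varphi(2^j\varrho)\operatorname{Im}\Bigl[e^{-\ii4^j(t-t_0)}\,\overline{S(2^jy_0)}\cdot S(2^jy)\Bigr]=0 .
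\]
The product $\overline{S(2^jy_0)}\cdot S(2^jy)$ has imaginary part $4^jA_{y_0}(\zeta)$ and real part $1+O(|\zeta|^2)$. Hence
\[
t-t_0=A_{y_0}(\zeta)+O(|\zeta|^3).
\]
There is no quadratic term, so the required Hessian tends to $\nabla^2p$. This proves \eqref{eq:ito}.

\emph{The three signs.} For $V_0$ we have $\alpha=\alpha_0-\varepsilon\,dq$, where
\[
\alpha_0=\tfrac23(y_1\,dy_2-2y_2\,dy_1),\qquad \alpha_0(\nabla q)=0 .
\]
Also $4q\le|\nabla q|^2\le8q$. So the limit \eqref{eq:ito} for $V_0$ is $-\frac23\Sigma_{12}+O(\varepsilon)$. For $G_0$ it is at least $2(\Sigma_{11}+2\Sigma_{22})-4\sigma^2$. Both are positive by \eqref{eq:sigma} and \eqref{eq:block}. Finally, \eqref{eq:metric} gives
\[
-\langle\nabla U_0,\nabla(V_0\circ\Pi)\rangle=\varepsilon(q+b^2)\sin t+\tfrac\varepsilon2|\nabla q|^2+O(\delta^2|y|^2).
\]
Since $\sin t\ge1/2$ wherever $b>0$, this is at least $\varepsilon(q+b^2)/2$ for small $\delta$.
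\end{proof}

\begin{remark}
By \eqref{eq:metric}, moving $y$ drags $t$ by twice the area that $y$ sweeps. Anisotropic noise makes $y$ circulate, and so $t$ advances. On $(\pi,2\pi)$ this motion is uphill for $U_0$. The function $b$ lifts part of the downhill side off $\Gamma$, so that the gradient does not vanish there.
\end{remark}

\subsection{The Objective Function}

We now confine the dynamics near $M$ without creating further traps. Let
\[
\mathcal A=\{x\in\Gamma:b(t)=0\},
\]
which is the arc $2\pi/3\le t\le7\pi/3$. We fix $\varepsilon,\delta,\kappa$ as in Lemma~\ref{lem:surface}, with $\delta$ and $\kappa$ also below a small absolute constant.

\begin{lemma}\label{lem:objective}
There are functions $N\ge0$ and $U$ on $\R^m$ with Lipschitz gradients such that, for all large $K$, the function $F=KN+U$ is admissible and $\crit F=\mathcal A\cup\{0\}$. Near $0$, it is a constant plus a nondegenerate indefinite quadratic form.

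Moreover, near $\mathcal A$ there are functions $V$ and $G\ge0$ with Lipschitz gradients such that $R=(N+G)^{1/2}$ vanishes exactly on $\mathcal A$, and the following hold there.
\begin{enumerate}
\item $cN\le|\nabla N|^2\le CN$ and $|\nabla U|+|\nabla V|+|\nabla G|\le CR$.
\item On the cone $\mathcal K=\{N<c_0R^2\}$, for some $c_0>0$,
\[
\langle\nabla N,\nabla V\rangle=\langle\nabla N,\nabla G\rangle=0,\quad \Delta_\Sigma V\ge c,\quad \Delta_\Sigma G\ge c,\quad -\langle\nabla U,\nabla V\rangle\ge cR^2 .
\]
\item If $R(x)\le r$ and $r$ is small, there is a point $x'$ with $N(x')=0$, $r\le R(x')\le Cr$ and $|x-x'|\le Cr$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A first penalty.} On $\{|u_1^\circ|\ge1/2\}$ put $P^2=|w|^2+|z-be_*|^2$ and
\[
\tilde z=z-\delta\chi(P^2/\varrho^2)Z-\chi(4\rho)\,be_*,\qquad N_0=|w|^2+|\tilde z|^2 .
\]
The term containing $Z$ is zero when $\varrho=0$. On its support, $\rho$ and $|\tilde z|$ are $O(\varrho)$, and its derivatives of order $l\le2$ in $x$ are $O(\varrho^{1-l})$ off $\Gamma$. Thus $N_0$ has bounded Hessian off $\Gamma$, and hence Lipschitz gradient.

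The map $z\mapsto z-\tilde z$ is a contraction. So $\{N_0=0\}$ is a graph over $(t,y)$, smooth off $\Gamma$, and it contains $M$. Consider the vector field
\[
E=w\cdot\partial_w+\tilde z\cdot\partial_z ,
\]
taken at fixed $(t,y)$. Its Euclidean length is $O(\sqrt{N_0})$. Also $|E\tilde z-\tilde z|\le C(\delta+\kappa)\sqrt{N_0}$ with an absolute constant. Therefore $EN_0\ge N_0$ off $\Gamma$.

On $\{|u_1^\circ|<1/2\}$ set $N_0=k(|u_1^\circ|)+|u_2^\circ|^2+|u_3^\circ|^2+|z|^2$. Here $k$ is smooth, equals $1-r^2$ near $0$, equals $(r-1)^2$ for $r\ge1/2$, and has $k'<0$ on $(0,1)$. The two definitions join smoothly.

\emph{Correction near $M$.} Let $d=\dist(\cdot,M)$. For small $\eta>0$, put
\[
\beta=\chi\bigl(N_0/(\eta\varrho)^2\bigr)\,\chi(\varrho/\eta),
\]
with $\beta=0$ when $\varrho=0$. Where $\beta>0$, Lemma~\ref{lem:chart} shows that, after rescaling by $\varrho$, the set $M$ is a single uniformly smooth sheet in a ball of fixed radius. So $\Pi$ is smooth there, with derivatives of order $l$ bounded by $C\varrho^{1-l}$, and $cN_0\le d^2\le C_0N_0$.

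Let $x_M\in M$ have the same $(t,y)$ as $x$. Then $E=x-x_M+O(N_0/\varrho)$. The component of $\Pi x-x_M$ normal to $M$ at $\Pi x$ is also $O(N_0/\varrho)$. Hence $Ed^2=(2+O(\eta))d^2\ge d^2$. Define
\[
N=\beta d^2+(1-\beta)C_0N_0,\qquad U=\tfrac12q+\varepsilon\delta^2\chi(4|w|)\cos t .
\]
Both have Lipschitz gradients, and $N\asymp N_0$. Since $E\beta\le0$ and $d^2\le C_0N_0$, we have $EN\ge N$. This gives $|\nabla N|^2\ge cN$ near $\Gamma$, and on $\Gamma$ by continuity. The bound $|\nabla N|^2\le CN$ holds for every nonnegative function with Lipschitz gradient.

\emph{Critical points.} The explicit formulas outside a compact set show that $F$ is admissible. In $\{|u_1^\circ|\le1/2\}$ the only critical point is $0$, and $F$ has the stated form near it.

Consider the remaining points off $\Gamma$. The function $EU$ is bounded, and it vanishes unless $|w|\ge1/4$. For large $K$ we thus have $EF>0$ wherever $N>0$. At a critical point with $N=0$, the restriction $U_0$ of $F$ to the graph is stationary. This forces $y=0$ and $\sin t=0$. Then $b=0$ and the point lies on $\Gamma$, a contradiction. On $\Gamma$ we have $\nabla U=0$, and $\nabla N=0$ exactly when $b=0$. Hence $\crit F=\mathcal A\cup\{0\}$.

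\emph{The functions $V$ and $G$.} Near $\mathcal A$ choose the branch $t\in(\pi/2,5\pi/2)$, and set
\[
V=V_0+\beta\,(V_0\circ\Pi-V_0),\qquad G=G_0+\beta\,(G_0\circ\Pi-G_0).
\]
The corrections have derivatives of order $l$ bounded by $C\varrho^{2-l}$. Also $G\asymp\varrho^2$ and $R^2\asymp\rho^2+b^2$. This gives 1).

For small $c_0$ we have $\beta=1$ on $\mathcal K$. There $N=d^2$, while $V$ and $G$ are constant along normals to $M$. This proves the two identities in 2). Their third derivatives are $O(1/\varrho)$ and $d\le\sqrt{c_0}R$. So the inequalities of Lemma~\ref{lem:surface} extend from $M$ to $\mathcal K$ when $c_0$ is small. For 3), take the point of $M$ with the same $t$ as $x$ and with $y=(r,0)$.
\end{proof}

\subsection{Lyapunov Functions at All Scales}

The function $V$ has the required drift only in $\mathcal K$. We correct it elsewhere using only properties 1)--3).

\begin{theorem}\label{thm:rep}
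For every $m\ge17$ and every anisotropic $\Sigma$, there is an admissible $F:\R^m\to\R$ whose critical set is $\Sigma$-repelling.
\end{theorem}

\begin{proof}
Take $F=KN+U$ from Lemma~\ref{lem:objective}. Near $0$, let $x_-$ and $x_+$ be the components of $x$ in the negative and positive eigenspaces of $\nabla^2F(0)$. Since $\Sigma$ is positive definite, $|x_-|^2-c|x_+|^2$ satisfies \eqref{eq:rep} there for small $c$. It remains to work near $\mathcal A$.

Put $\ell^2=4^{-j}/K$. Rescale lengths by $\ell$, and $N,U,V,G$ by $\ell^2$. Properties 1)--3) and the Hessian bounds keep their constants. For $T=\theta4^{-j}$ with $\theta\in[1/4,1]$, the operator in \eqref{eq:rep} becomes
\[
K\cS-\langle\nabla U,\nabla\,\cdot\,\rangle,\qquad \cS=\theta\Delta_\Sigma-\langle\nabla N,\nabla\,\cdot\,\rangle .
\]
In Steps 1--3, all constants are independent of $K$, $\theta$ and small $\ell$.

\emph{Step 1: away from the tip of the cone.} On $\mathcal K$, both $\cS V$ and $\cS G$ are at least $c$. Off $\mathcal K$ we have $R^2\le CN$, so both are at least $-C(1+N)$. Let
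\[
g_a(s)=\lambda^{-1}\log\bigl(1+e^{\lambda(s-a)}\bigr),\qquad \lambda=1/(2\|\Sigma\|).
\]
Since $g_a''\le\lambda g_a'$, property 1) gives
\begin{equation}\label{eq:g}
-\cS g_a(N)\ge g_a'(N)\bigl(\tfrac12|\nabla N|^2-C\bigr)\ge c_1g_a'(N)N-\epsilon(a),
\end{equation}
where $c_1$ does not depend on $a$, and $\epsilon(a)=Cg_a'(C/c_1)\to0$ as $a\to\infty$. Note that $g_a'(N)\ge1/2$ for $N\ge a$.

Choose $B$ large and then $a$ large, and put $V_1=V-Bg_a(N)$ and $G_1=G-Bg_a(N)$. Then
\begin{equation}\label{eq:far}
\cS V_1\ge c(1+N),\qquad \cS G_1\ge c(1+N)
\end{equation}
on $\mathcal K\cup\{N\ge a\}$. This set contains $\{R\ge R_1\}$ for some constant $R_1$. Both functions have bounded Hessians.

\emph{Step 2: an approximate subsolution of subquadratic growth.} Let $\varpi=(1+R^2)^{-\gamma}$ and $\Psi_0=\varpi G_1$, where $0<\gamma<1/2$. We have $|G_1|\le C(1+R^2)$, $|\nabla G_1|\le CR$ and $|\langle\nabla N,\nabla R^2\rangle|\le CN$. The product rule then gives
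\[
|\cS\Psi_0-\varpi\,\cS G_1|\le C\gamma\varpi(1+N).
\]
Fix $\gamma$ so small that $\cS\Psi_0\ge c\varpi$ on $\{R\ge R_1\}$.

Let $s_1$ be a constant with $\Psi_0+g_0(N)\le s_1-1$ on $\{R\le R_1\}$. Let $\omega$ be smooth and convex, with $\omega(s)=0$ for $s\le-1$ and $\omega(s)=s$ for $s\ge1$. For $a'\ge0$ to be chosen, put
\[
\Psi=\Psi_0+\omega\bigl(s_1-g_{a'}(N)-\Psi_0\bigr).
\]
By convexity, $\cS\Psi\ge(1-\omega')\cS\Psi_0-\omega'\cS g_{a'}(N)$. On $\{R\le R_1\}$ we have $\omega'=1$. Hence \eqref{eq:g} yields
\begin{equation}\label{eq:psi}
\cS\Psi\ge-\epsilon(a')\ \text{ everywhere},\qquad \cS\Psi\ge c\varpi\ \text{ on }\{\Psi_0>s_1+1\}.
\end{equation}
Moreover, $\Psi_0+g_{a'}(N)\ge\varpi G-C(1+N)^{1-\gamma}+N-a'$, which tends to infinity with $R$. So $\Psi=\Psi_0$ once $R$ exceeds a constant depending on $a'$.

\emph{Step 3: the tip.} Fix $r\ge R_1$ so large that $\Psi_0>s_1+1$ within distance $1$ of the set $\{N=0,\ r\le R\le Cr\}$, where $C$ is the constant in 3). This is possible because $\sqrt N$ and $R$ are Lipschitz. Let $\mathcal X$ be a maximal $1$-separated subset of that set. By 3), there is a constant $D\ge2$ such that every point with $R\le R_1$ is within $D-1$ of $\mathcal X$.

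For $x'\in\mathcal X$ let $p_{x'}=(D^2-|x-x'|^2)_+$. On its support $\nabla N$ is bounded, so for $n\ge3$
\[
\cS p_{x'}^n\ge n\,p_{x'}^{n-2}\bigl((n-1)\lambda_-|x-x'|^2-C\bigr).
\]
Fix $n$ so that the bracket is at least $1$ for $|x-x'|\ge1$. The sum $\Xi=\sum_{x'\in\mathcal X}p_{x'}^n$ has bounded overlap, so it and its first two derivatives are bounded. Outside the unit balls about $\mathcal X$ we have $\cS\Xi\ge0$, and inside them $\cS\Xi\ge-C$. The set $\{R\le R_1\}$ misses these balls, and $\cS\Xi\ge1$ on it.

Set $W=V_1+\Lambda_1\Xi+\Lambda_2\Psi$, with constants chosen in the following order. First, $\Lambda_1$ is so large that $\cS(V_1+\Lambda_1\Xi)\ge1$ on $\{R\le R_1\}$. Next, by \eqref{eq:psi}, $\Lambda_2$ is so large that $\cS(\Lambda_1\Xi+\Lambda_2\Psi)\ge0$ on the unit balls, whatever $a'$ is. Finally, $a'$ makes $\Lambda_2\epsilon(a')$ small. Together with \eqref{eq:far}, this gives
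\[
\cS W\ge c(1+N),\qquad \|\nabla^2W\|\le C,\qquad |\nabla(W-V)|\le C\bigl(1+\sqrt N+R^{1-2\gamma}\bigr).
\]

\emph{Step 4: the choice of $K$.} By 1) and 2), $-\langle\nabla U,\nabla V\rangle\ge cR^2-CN$ both on and off $\mathcal K$. Therefore
\[
K\cS W-\langle\nabla U,\nabla W\rangle\ge cK(1+N)+cR^2-CN-CR\bigl(1+\sqrt N+R^{1-2\gamma}\bigr).
\]
For large $K$, Young's inequality bounds this below by $\frac c2(K+R^2)$. Fix such a $K$.

Let $W_j$ be $W$ in the original units. The left side of \eqref{eq:rep} is then at least $\frac c2(T+R^2)$, while $|\nabla F|^2+|\nabla W_j|^2\le C(T+R^2)$. So \eqref{eq:rep} holds on a fixed neighborhood of $\mathcal A$ for all large $j$. On this neighborhood,
\[
W_j=V-BN+O(\ell^{2\gamma}).
\]
Fixed cutoffs around $\mathcal A$ and $0$ extend the functions to $\R^m$ as Definition~\ref{def:rep} requires.
\end{proof}

\section{Application to Stochastic and Constrained Optimization}\label{sec:appl}

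\subsection{Schemes with Anisotropic Additive Noise}

Consider unconstrained SGD,
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-h_k\bigl(\nabla F(x_k)+\xi_k\bigr).
\end{equation}

\begin{theorem}\label{thm:sgd}
Let $m\ge17$ and let $\Sigma$ be anisotropic. There are an admissible $F$ and $c>0$ such that the following holds for every initial point, every step sequence, and all independent identically distributed centered errors with covariance $\Sigma$.
\begin{enumerate}
\item If $\sum h_k^2<\infty$, then $\nabla F(x_k)\to0$ almost surely.
\item If $\sum h_k^2=\infty$, then $\limsup_k|\nabla F(x_k)|\ge c$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1) holds for every function that is bounded below and has Lipschitz gradient \cite{BT}. For 2), take $F$ from Theorem~\ref{thm:rep}. For each $n$, apply Lemma~\ref{lem:escape} with $B_k=I$, $\nu=1$ and $\tau=\inf\{k\ge n:x_k\notin O_0\}$. Almost surely, $x_k\notin O_0$ infinitely often. Outside $O_0$ we have $|\nabla F|\ge c$.
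\end{proof}

\subsection{Projected Schemes with Compressors}

We first record that square summability makes the Sard condition unnecessary. This is essentially known \cite{DD,LM}, and we include the short Moreau envelope argument.

\begin{lemma}\label{lem:suff}
Let $\mathcal C$ be compact and convex, and let $\nabla f$ be $L$-Lipschitz. Let $x_{k+1}=P_{\mathcal C}[x_k-h_k\hat g_k]$, where $\E_k\hat g_k=\nabla f(x_k)+r_k$ and $\E_k|\hat g_k|^2\le C$. If $\sum h_k=\infty$, $\sum h_k^2<\infty$ and $\sum h_k\E|r_k|<\infty$, then $\dist(x_k,\mathcal L)\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $e(x)=\min_{x'\in\mathcal C}\{f(x')+L|x'-x|^2\}$, with minimizer $\hat x$, and let $d(x)=|\hat x-x|$. By strong convexity, $d$ is Lipschitz and vanishes exactly on $\mathcal L$. From $e(x)\le f(x)$ we obtain $\langle\nabla f(x),\hat x-x\rangle\le-Ld(x)^2/2$. As the projection is nonexpansive,
\[
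\E_ke(x_{k+1})\le e(x_k)-L^2h_kd(x_k)^2+Ch_k|r_k|+Ch_k^2 .
\]
So $\sum h_kd(x_k)^2<\infty$ almost surely. The martingale $\sum h_k(|\hat g_k|-\E_k|\hat g_k|)$ converges, whence
\[
|d(x_l)-d(x_k)|\le C\sum_{k\le i<l}h_i+o(1)
\]
uniformly in $l>k$. Suppose that $d(x_k)>2\eta$ infinitely often. Then $d>\eta$ on infinitely many disjoint blocks, each with $\sum h_i\ge c\eta$. This is a contradiction.
\end{proof}

\begin{remark}
The distributed method of \cite{Xia} averages unbiased compressed gradients evaluated at $x_k+\lambda_k(x_k-x_{k-1})$, with $\lambda_k$ bounded. Then $\E|r_k|\le Ch_{k-1}$, so Lemma~\ref{lem:suff} applies with no hypothesis on $f(\mathcal L)$.
\end{remark}

A \emph{compressor} is a random map with $\E\vartheta(g)=g$, applied with fresh randomness at each step. We call it \emph{anisotropic at} $g_0\ne0$ if the following hold.
\begin{itemize}
\item For $g$ near $g_0$, $|\vartheta(g)-g|\le|g_0|/2$ almost surely.
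\item The covariance of $\vartheta(g)$ is continuous at $g_0$.
\item The covariance of the component of $\vartheta(g_0)$ in $g_0^\perp$ is anisotropic.
\end{itemize}

\textbf{\emph{Example 1}: Stochastic rounding.} Round each coordinate independently, and without bias, to a neighboring point of a grid of spacing $a$. Take $g_0=a(\frac14,\frac12,\dots,\frac12,n+\frac12)$ with an integer $n\ge2\sqrt m$. The covariance is $a^2(I/4-e_1e_1^\top/16)$, and the three conditions hold for every $a>0$.

\textbf{\emph{Example 2}: Bounded additive noise.} Let $\xi$ be bounded and centered, with anisotropic covariance, and let $m\ge3$. Then $\vartheta(g)=g+\xi$ is anisotropic at any long enough $g_0$ orthogonal to two eigenvectors with distinct eigenvalues.

\begin{theorem}\label{thm:quad}
Let $m\ge18$, and let $\vartheta$ be a compressor on $\R^m$ that is anisotropic at some point. There are a quadratic polynomial $f$, a compact convex set $\mathcal C$ and $c>0$ such that \eqref{eq:scheme} has the following behavior for every $x_0\in\mathcal C$ and every step sequence.
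\begin{enumerate}
\item If $\sum h_k^2<\infty$, then $\dist(x_k,\mathcal L)\to0$ almost surely.
\item If $\sum h_k^2=\infty$, then $\limsup_k\dist(x_k,\mathcal L)\ge c$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=(X,s)\in g_0^\perp\times\R$, so that $g_0=(0,a)$ with $a>0$. Let $\Sigma$ be the covariance of the first component of $\vartheta(g_0)$. Take $F$ on $g_0^\perp$ from Theorem~\ref{thm:rep}, with $L$-Lipschitz gradient, and take $O_0,\kappa_0$ from Lemma~\ref{lem:escape}. For small $\lambda>0$ put
\begin{gather*}
F_\lambda(X)=\lambda^2F(X/\lambda),\qquad \phi(X)=\bigl(F_\lambda(X)+L|X|^2\bigr)/a,\\
f(X,s)=as-L|X|^2,\qquad \mathcal C=\{(X,s):\phi(X)\le s\le\lambda^2s_0\}.
\end{gather*}
The function $\phi$ is strongly convex, so $\mathcal C$ is compact and convex. By admissibility, we can fix $s_0$, independently of $\lambda$, so large that $\phi<\lambda^2s_0$ on $\lambda\overline{O_0}$ and $\langle\nabla F_\lambda(X),X\rangle>0$ on $\{\phi=\lambda^2s_0\}$. On $\mathcal C$ we have
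\[
\nabla\phi=O(\lambda),\qquad \nabla f=g_0+O(\lambda).
\]
For small $\lambda$ the compressed gradients are thus bounded, and 1) follows from Lemma~\ref{lem:suff}.

\emph{KKT points.} The KKT equation is
\[
(2LX,-a)=\mu_1(\nabla\phi,-1)+\mu_2(0,1),\qquad \mu_1,\mu_2\ge0 .
\]
It gives $\mu_1=a+\mu_2>0$, so $s=\phi(X)$. It also gives $\nabla F_\lambda(X)=-2L(1-a/\mu_1)X$. Our choice of $s_0$ excludes $\mu_2>0$. Hence
\[
\mathcal L=\{(X,\phi(X)):X/\lambda\in\crit F\}.
\]
It suffices to show that $X_k/\lambda\notin O_0$ infinitely often.

\emph{Motion on the boundary.} Write $\vartheta(\nabla f(x_k))=\nabla f(x_k)+(\xi,\xi')$ and $h=h_k$. Before projection, the step decreases $s-\phi(X)$ by at least $(a/2-C\lambda)h$ up to the term $O(h^2)$. This is at least $ah/4$ for small $\lambda$ and large $k$. Suppose that $X_k/\lambda$ stays in $O_0$ from some time on. Since $\sum h_k=\infty$, the iterates then reach the graph $s=\phi(X)$ and eventually remain on it, with the upper constraint inactive.

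For a step on the graph, let $D=X_{k+1}-X_k$, which is $O(h)$, and let $p=\nabla\phi(X_k)$. For some multiplier $\mu\ge0$,
\[
D=2hLX_k-h\xi-\mu\nabla\phi(X_{k+1}),\qquad \mu=h(a+\xi')+\langle p,D\rangle+O(h^2).
\]
Therefore
\[
D=-h\,(I+pp^\top)^{-1}\bigl(\nabla F_\lambda(X_k)+\xi+\xi'p\bigr)+O(h^2).
\]
As $\lambda\to0$, uniformly on $\mathcal C$, we have $p\to0$ and the covariance of $\xi$ tends to $\Sigma$. So for a small fixed $\lambda$, the process $X_k/\lambda$ has the form required by Lemma~\ref{lem:escape}, with $\nu=1/\lambda$. For each large $n$, apply that lemma up to the first time $k\ge n$ at which $X_k/\lambda\notin O_0$ or $x_k$ is off the graph. All these times are almost surely finite, which proves 2).
\end{proof}

\subsection{Schemes with Isotropic Gaussian Errors}

Subtractive dithering with a random cell width can make the compression error exactly Gaussian and isotropic \cite{HL}. We show that such errors converge beyond the Robbins--Monro range. The proof uses $L^2$ estimates relative to a Gibbs weight, as in simulated annealing \cite{HKS}. The one-step bound below is a version of estimates known for the Langevin algorithm \cite{VW,CELSZ}.

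Let $n_h$ be the density of $\mathcal N(0,h^2I)$. Let $p_h(x,x')=n_h(x'-x+h\nabla F(x))$ be the transition density of \eqref{eq:sgd} with standard Gaussian errors, and put
\[
Q_h(x,x')=p_h(x,x')\,e^{(F(x')-F(x))/h}.
\]

\begin{lemma}\label{lem:kernel}
Let $\nabla F$ be $L$-Lipschitz. For small $h$, the kernel $Q_h$ has operator norm at most $1+Ch^2$ on $L^2(\R^m)$, and $\|Q_h(x,\cdot)\|_2\le Ch^{-m/2}$ for all $x$.
\end{lemma}

\begin{proof}
Write $D=x'-x$ and $r=F(x')-F(x)-\langle\nabla F(x),D\rangle$, so that $|r|\le L|D|^2/2$. The function $a=e^{-|\nabla F|^2/8}$ is $L$-Lipschitz and at most $1$. We have
\[
Q:=Q_h=n_h(D)\,e^{r/h}a(x)^4 .
\]
Compare this with the positive semidefinite symmetric kernel $Q_0=n_h(D)\,a(x)^2a(x')^2$. With $D=h\zeta$ and $Lh\le1/2$, we have the pointwise bound
\begin{equation}\label{eq:sqrt}
|\sqrt Q-\sqrt{Q_0}|\le Ch\bigl(|\zeta|+|\zeta|^2\bigr)e^{|\zeta|^2/8}\sqrt{n_h(D)}\le Ch\sqrt{n_{2h}(D)}.
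\end{equation}
Thus $Q\le Cn_{2h}(D)$, which proves the second claim. Also $\|Q-Q_0\|\le Ch$.

Let $S$ and $B$ be the symmetric and antisymmetric parts of $Q$. As operators, $S\ge-Ch$ and $\|B\|\le Ch$. As a kernel,
\[
S(x,x')=\sqrt{p_h(x,x')\,p_h(x',x)}+\tfrac12\Bigl(\sqrt{Q(x,x')}-\sqrt{Q(x',x)}\Bigr)^2 .
\]
The first term has norm at most $1$, by the Cauchy--Schwarz inequality. The second has norm $O(h^2)$, by \eqref{eq:sqrt}. So the spectrum of $S$ lies in $[-\Lambda/3,\Lambda]$, where $\Lambda=1+Ch^2$. On this interval $s^2+\frac12(\Lambda-s)^2\le\Lambda^2$. For a real unit vector $\psi$ we have $\langle\psi,B\psi\rangle=0$, and hence
\begin{align*}
\|Q\psi\|^2&=\|S\psi\|^2-2\langle(\Lambda-S)\psi,B\psi\rangle+\|B\psi\|^2\\
&\le\|S\psi\|^2+\tfrac12\|(\Lambda-S)\psi\|^2+3\|B\psi\|^2\le1+Ch^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:iso}
Let $F$ be admissible, in any dimension, and let the errors in \eqref{eq:sgd} be independent with law $\mathcal N(0,\nu^2I)$, $\nu>0$. For every initial point and every step sequence with $\sum h_k^3<\infty$, almost surely $F(x_k)$ converges and $\nabla F(x_k)\to0$.
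\end{theorem}

\begin{proof}
By scaling and adding a constant, assume that $\nu=1$ and $F\ge0$. Define the epochs $J_i=\{k:2^{-i-1}<h_k\le2^{-i}\}$. Since $kh_k^3$ is bounded, all indices in $J_i$ are $O(8^i)$. For a large constant $C_1$, put
\[
\delta_i=C_1\sum_{k\in J_i}h_k^3+2^{-i/2},\qquad\text{so that}\quad\sum_i\delta_i<\infty .
\]
We show that $F$ is very unlikely to rise by more than $\delta_i$ during epoch $i$.

Let $i$ be large and $n\in J_i$. Condition on a value of $x_n$ with $F(x_n)\le n^3$, and put $b=F(x_n)+\delta_i$. For $l>n$ with $l-1\in J_i$, let $\pi_l$ be the density of $x_l$ on the event that $F(x_k)\le b$ for $n\le k<l$. Define
\[
\psi_l=\pi_l\,e^{(F-b)/h_{l-1}} .
\]
Then $\psi_{n+1}=e^{-\delta_i/h_n}Q_{h_n}(x_n,\cdot)$. On $\{F\le b\}$, monotonicity of the steps gives $e^{(F-b)/h_l}\le e^{(F-b)/h_{l-1}}$. Hence $0\le\psi_{l+1}\le Q_{h_l}^*\psi_l$. By Lemma~\ref{lem:kernel},
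\[
\|\psi_l\|_2\le C2^{im/2}\exp\Bigl(-2^i\delta_i+C\sum_{k\in J_i}h_k^2\Bigr)\le C2^{im/2}e^{-2^{i/2}},
\]
where we used $h_k^2\le2^{i+1}h_k^3$ and took $C_1$ large. The Cauchy--Schwarz inequality and the quadratic growth of $F$ now give
\[
\int_{F>b}\pi_l\le\|\psi_l\|_2\Bigl(\int_{F>b}e^{-(F-b)}\Bigr)^{1/2}\le C(1+b)^{m/4}\|\psi_l\|_2\le C2^{Ci}e^{-2^{i/2}} .
\]
The left side is the conditional probability that $F$ first exceeds $b$ at time $l$. These bounds are summable over all triples $(i,n,l)$.

Lipschitz continuity of $\nabla F$ gives $\E F(x_n)\le C(1+n)$, so $\sum_n\Pr(F(x_n)>n^3)<\infty$. By the Borel--Cantelli lemma, almost surely for all large $i$ and all $n\in J_i$,
\[
\sup_{l\ge n}F(x_l)\le F(x_n)+\sum_{i'\ge i}\delta_{i'} .
\]
Thus $F(x_k)$ converges to a finite limit, and $(x_k)$ is bounded.

Finally we use \cite[Propositions 4.1 and 4.2, Theorem 5.7]{Benaim}. These results state that, for bounded iterates, martingale errors with bounded $p$th moments $(p\ge2)$, and $\sum h_k^{1+p/2}<\infty$, the limit set is almost surely invariant under the mean flow. We take $p=4$. Since $F$ is constant on this invariant set of the gradient flow, the set consists of critical points.
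\end{proof}

\begin{corollary}\label{cor:dich}
Let $m\ge17$, let $\Sigma$ be positive definite, and let the errors in \eqref{eq:sgd} be independent with law $\mathcal N(0,\Sigma)$. Let $h_k=a(k+1)^{-\theta}$ with $a>0$ and $1/3<\theta\le1/2$. Then $\nabla F(x_k)\to0$ almost surely for every admissible $F$ if and only if $\Sigma$ is a multiple of the identity.
\end{corollary}

\begin{proof}
These steps have $\sum h_k^2=\infty$ and $\sum h_k^3<\infty$. Apply Theorems~\ref{thm:sgd} and~\ref{thm:iso}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Without a Sard condition, square summability is the exact requirement on decreasing steps for almost sure convergence of projected descent with anisotropic compression errors. This is already so for quadratic objectives and stochastic rounding. The obstruction lies in the shape of the noise covariance, and in the unconstrained case isotropic Gaussian errors weaken the requirement to cube summability. The counterexamples are worst-case constructions. They concern the whole sequence of iterates and do not contradict complexity bounds for the best iterate.

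Three questions remain open here. The dimensions $17$ and $18$ come from the construction and are not claimed to be minimal. We do not know whether cube summability is necessary in Theorem~\ref{thm:iso}. We also do not know whether that theorem extends to projected schemes.

\end{document}
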